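# Computing a Most Probable Delay Constrained Path When Some Path Meets the Bound on Average: Faster Approximation Schemes and a Lower Bound under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a directed network with $n$ nodes, $m$ links and independent normally distributed link delays, the most probable delay constrained path problem asks for a path that is most likely to meet a delay bound. For the case where some path has a delay mean within the bound, Xiao, Thulasiraman, Fang, Yang and Xue gave a strongly polynomial $(1-\epsilon)$-approximation scheme with running time $O(m^2n\log n/\epsilon)$. We prove three results for this case. First, under the Strong Exponential Time Hypothesis (SETH), the approximation requires $(m/\sqrt\epsilon)^{1-o(1)}$ time when $1/\epsilon$ is any fixed positive rational power of $m$, even on acyclic networks with polynomially bounded integer data. Next, a simple scheme attains this bound when the ratio between link variances is polynomially bounded. Finally, for arbitrary positive means and variances, we give a strongly polynomial scheme that uses $\tilde O(mn+m^{3/2}/\sqrt\epsilon)$ arithmetic operations, including one approximate square root per link.

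**Index Terms**—Delay constrained path selection, approximation schemes, strongly polynomial algorithms, fine-grained complexity.

## 1 Introduction

A router that selects a path for a delay sensitive connection seldom knows the current link delays. It is more realistic to assume that it knows the mean and the variance of each delay, and that it should choose the path with the best chance of meeting the delay bound. This is the *most probable delay constrained path problem* (MPDCP), introduced by Guerin and Orda [8].

Korkmaz and Krunz [10] modeled the delay of a path as a normal random variable and separated two cases. In Case-1, some source-to-destination path has a delay mean within the bound. In Case-2, no path does, and every path fails with probability more than one half. This paper is about Case-1.

Nikolova, Kelner, Brand and Mitzenmacher [15] solved Case-1 exactly in $n^{O(\log n)}$ time. Nikolova [14] gave a fully polynomial time approximation scheme (FPTAS) whose number of shortest path computations is polynomial in $1/\epsilon$ and in the logarithm of the range of the data. Xiao, Thulasiraman, Fang, Yang and Xue [19, Theorem 4.4] gave an FPTAS with running time $O(m^2n\log n/\epsilon)$. Their scheme is *strongly polynomial*, meaning that its operation count is bounded independently of the numerical data.

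We make three contributions for Case-1. Below, $T=m+n\log n$, $W$ is the ratio of the largest link variance to the smallest, and $\tilde O$ hides powers of $\log(n/\epsilon)$.

1. Under SETH, no algorithm approximates the optimal probability within a factor $1-\epsilon$ in $O((m/\sqrt\epsilon)^{1-\gamma})$ time for a constant $\gamma>0$. This holds for $\epsilon=1/\lceil m^c\rceil$ with any fixed rational $c>0$, even on acyclic networks with $W\le2$ (Theorem 3.1). Under the same hypothesis, no polynomial dependence on the input length can buy an exponent of $1/\epsilon$ below $1/2$ (Corollary 3.1).
2. A simple scheme runs in $O(T\log(nW)/\sqrt\epsilon)$ time (Theorem 4.1). Hence the lower bound is tight when $W$ is polynomially bounded.
3. For arbitrary positive data, the guarantee of [19] can be obtained with
$$O\!\left(nT\log n+\frac{m\sqrt T\,\log(n/\epsilon)}{\sqrt\epsilon}\right)=\tilde O\!\left(mn+\frac{m^{3/2}}{\sqrt\epsilon}\right)$$
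arithmetic operations, including one approximate square root per link (Theorem 5.1). Up to logarithmic factors, this improves the bound of [19] by a factor of at least $m/\sqrt\epsilon$.

These results draw on earlier ideas as follows. Shortest paths under a weighted sum of mean and variance are used in [10], [14], [15]. The rate $1/\sqrt\epsilon$ is the classical one for approximating a convex curve by a polygon [17], and weighted sums are the standard way to approximate convex Pareto sets [4]. Theorem 4.1 is a short combination of these ideas. The main new results are Theorems 3.1 and 5.1.

Like [19], our strongly polynomial scheme attaches an interval to each link and searches the union of the intervals. This union can span $\Omega(m)$ scales, so even one pass over the network per scale would cost $\Omega(m^2)$ time. We avoid this by computing one node potential under which each link needs individual attention at only logarithmically many scales. The potential comes from Megiddo's parametric search [11], [12]. Working at each scale in a compact network, with shortcuts in place of the other links, is an idea we take from Orlin's maximum flow algorithm [16].

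The layout of our lower bound gadget, three recursive copies with a shift by one digit, comes from the parametric shortest path constructions of Carstensen [3] and Mulmuley and Shah [13]; see also Gajjar and Radhakrishnan [6]. Those works count breakpoints. We give new weights that put the extreme paths exactly on a parabola, with abscissas in a range only a constant factor larger than their number. This density is what produces the exponent $1/2$. Listing the assignments to part of the variables is a standard device in reductions from satisfiability [18].

Among other related works, Goyal and Ravi [7] gave an FPTAS for low-rank quasi-concave minimization, and Yang and Nikolova [20] studied Case-2 with a hop constraint. For shortest paths with a hard budget on a second weight, Abboud *et al.* [1] proved lower bounds under SETH, and Ashvinkumar [2] gave a near-linear time algorithm that relaxes both weights. Such a relaxation does not directly serve here, since a small relative error in the mean may exceed the whole margin to the delay bound.

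Section 2 fixes the notation, and Section 3 proves the lower bound. Sections 4 and 5 present the two schemes. Section 6 concludes.

## 2 Problem Definitions

The network is a directed graph $G(V,E)$ without loops or parallel links, with source $s$ and destination $t\ne s$. We discard the nodes that are not reachable from $s$, so $n-1\le m\le n^2$. Each link $e$ has a delay mean $\mu(e)>0$ and a delay variance $\sigma^2(e)>0$. Paths are simple, while walks may repeat nodes. For a path or walk $p$, we write $\mu(p)$ and $\sigma^2(p)$ for the sums over its links, and $\sigma(p)=\sqrt{\sigma^2(p)}$. Other link weights are also extended to paths by summation.

Given a delay bound $\mathbb D>0$, let
$$x(p)=\mathbb D-\mu(p),\qquad \chi(p)=\frac{x(p)}{\sigma(p)},\qquad \pi(p)=\Phi(\chi(p)), \tag{2.1}$$
where $\Phi$ is the standard normal distribution function. For independent normal delays, $\pi(p)$ is the probability that $p$ meets the bound. For other independent delays it is the normal approximation adopted in [10], [19]. All our statements concern $\pi$ as defined in (2.1).

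**Definition 2.1 (MPDCP1):** An instance consists of $G,\mu,\sigma^2,s,t,\mathbb D$ such that $\mu(p)\le\mathbb D$ for some $s$–$t$ path $p$. The goal is an $s$–$t$ path $p^{opt}$ that maximizes $\chi$. We write $\chi^*=\chi(p^{opt})\ge0$. For $0<\epsilon<1$, an $s$–$t$ path $p$ is *$\epsilon$-approximate* if $\chi(p)\ge\chi^*/\sqrt{1+\epsilon}$. □

An $\epsilon$-approximate path satisfies both guarantees of [19], namely $\chi(p)\ge\chi^*/(1+\epsilon/2)$ and
$$\pi(p)\ge(1-\epsilon)\,\pi(p^{opt}). \tag{2.2}$$
Indeed, $\Phi$ is positive and concave on $[0,\infty)$, so $\Phi(a\chi^*)\ge a\Phi(\chi^*)$ for $a=1/\sqrt{1+\epsilon}\ge1-\epsilon$. Our algorithms return $\epsilon$-approximate paths. Our lower bound applies even to the weaker guarantee (2.2).

For the algorithms, as in [19], arithmetic operations and comparisons have unit cost. Dijkstra's algorithm then takes $O(T)$ time [5]. Section 5 also needs a number $\tau(e)$ for each link with
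$$\sigma(e)\le\tau(e)\le2\sigma(e). \tag{2.3}$$
One square root per link provides it. For rational data, one can instead take a power of two, found from the bit lengths of the numerator and denominator of $\sigma^2(e)$ and $O(1)$ comparisons. All numbers in our algorithms then have polynomial length. The lower bound is for the word RAM with words of logarithmic length.

## 3 Computational Complexity

SETH [9] states that for every $\gamma'>0$ there is a $j$ such that satisfiability of $j$-CNF formulas on $\nu$ variables cannot be decided in $O(2^{(1-\gamma')\nu})$ time.

**Theorem 3.1:** Assume SETH. Fix a rational $c>0$ and a constant $0<\gamma<1$. No algorithm, given an MPDCP1 instance with $m$ links and $\epsilon=1/\lceil m^c\rceil$, computes a path satisfying (2.2) in $O((m/\sqrt\epsilon)^{1-\gamma})$ time. This holds even if the network is acyclic, $W\le2$, and the means, the variances and $\mathbb D$ are positive integers at most $m^c$. □

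The reduction is deterministic, so the randomized form of SETH gives the same bound for randomized algorithms. We first build a gadget, then encode a formula, and finally choose the parameters.

### 3.1 A Gadget Whose Extreme Paths Lie on a Parabola

Fix integers $k\ge1$ and $b\ge2$, and *digit sets* $S_1,\ldots,S_k\subseteq\{0,\ldots,b-1\}$. Let
$$R=kb,\qquad \delta_h=2^k(16R)^{k-h}\quad(1\le h\le k),\qquad \delta_{k+1}=0 .$$
The *value* of a digit string $d=(d_1,\ldots,d_h)$ is $\mathrm{val}(d)=\sum_{g\le h}d_g\delta_g$. Since $b\le16R$, distinct strings of length $h\ge1$ have values at least $\delta_h$ apart.

For $0\le h\le k$, call $\theta$ *$h$-admissible* if it is an integer multiple of $2^h$ and $|\theta|\le3\delta_{h+1}$. For such $\theta$ we define a layered graph $Q_h(\theta)$ with $2\cdot3^h$ layers. Each layer is a copy of the set of *states* $\{0,\ldots,R\}$. Each link joins consecutive layers and has integer labels $X(e)$ and $Y(e)$.

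The graph $Q_0(\theta)$ has, for each state $i$, a link from $i$ to $i$ with $X=\theta i$ and $Y=(\theta i)^2$.

For $h\ge1$, let
$$\alpha=\tfrac32(\theta-\delta_h),\qquad\beta=3\delta_h. \tag{3.1}$$
Since $|\theta|\le\delta_h/3$, we have $\delta_h\le|\alpha|\le2\delta_h$. Both $\alpha$ and $\beta$ are multiples of $3\cdot2^{h-1}$, so both are $(h-1)$-admissible. The graph $Q_h(\theta)$ consists of disjoint copies of $Q_{h-1}(\alpha)$, $Q_{h-1}(\beta)$ and $Q_{h-1}(\alpha)$, in this order. For all states $i,j$ with $j-i\in S_h$ we add two *connectors*:

- one from state $i$ in the last layer of the first copy to state $j$ in the first layer of the second copy;
- one from state $j$ in the last layer of the second copy to state $i$ in the first layer of the third copy.

Both have $X=0$ and $Y=-3^{h-2}(\alpha i-\beta j)^2$. This is an integer because $3$ divides $\alpha$ and $\beta$.

A *traversal* of $Q_h(\theta)$ is a path $p$ from its first layer to its last. Its *position* and its *excess* are
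$$\bar X(p)=X(p)/3^h,\qquad \mathcal E(p)=Y(p)-3^h\bar X(p)^2. \tag{3.2}$$
For $h\ge1$, a traversal consists of two connectors and three *pieces*, one traversal of each copy.

We define *regular* traversals recursively. For $h=0$, the link from $i$ to $i$ is regular with state $i$ and the empty string. For $h\ge1$, a traversal is regular with state $i$ and string $(d_1,\ldots,d_h)$ if its pieces are regular with the common string $(d_1,\ldots,d_{h-1})$ and with states $i$, $i+d_h$ and $i$.

A regular traversal starts and ends in its state, and its string belongs to $S_1\times\cdots\times S_h$. Conversely, by induction, a regular traversal with state $i$ exists for every string in this product with $i+d_1+\cdots+d_h\le R$. For $i=0$ this inequality always holds.

**Lemma 3.1:** Let $p$ be a traversal of $Q_h(\theta)$.

1. If $p$ is regular with state $i$ and string $d$, then $\mathcal E(p)=0$ and $\bar X(p)=\mathrm{val}(d)+\theta i$.
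2. If $p$ is not regular, then $h\ge1$ and $\mathcal E(p)\ge3^{h-2}\delta_h^2$. □

PROOF. We use induction on $h$. The case $h=0$ is immediate. Let $h\ge1$, and let the pieces $p_1,p_2,p_3$ have positions $\xi_1,\xi_2,\xi_3$. Then $\bar X(p)=(\xi_1+\xi_2+\xi_3)/3$, and (3.2) gives
$$\mathcal E(p)=\sum_{r=1}^3\mathcal E(p_r)+3^{h-2}\Big(\sum_{r<r'}(\xi_r-\xi_{r'})^2-C\Big), \tag{3.3}$$
where $C$ is the sum of the quantities $(\alpha i-\beta j)^2$ over the two connectors of $p$. Since $|\alpha|+|\beta|\le5\delta_h$, we have $C\le50R^2\delta_h^2$. By induction, every $\mathcal E(p_r)$ is nonnegative. There are three possibilities.

*Some piece is not regular.* Then $p$ is not regular and $h\ge2$. The excess of that piece is at least $3^{h-3}\delta_{h-1}^2=3^{h-2}\cdot\frac{256}{3}R^2\delta_h^2$. As $\frac{256}{3}-50>1$, claim 2 follows from (3.3).

*All pieces are regular, but two have different strings.* Again $p$ is not regular and $h\ge2$. By induction, the positions of these two pieces differ by at least $\delta_{h-1}-5R\delta_h=11R\delta_h$. As $121-50>1$, claim 2 follows from (3.3).

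*All pieces are regular with the same string $d'$.* Let their states be $i,j,i'$. Their positions are $\mathrm{val}(d')$ plus $\alpha i$, $\beta j$ and $\alpha i'$, respectively, and $C=(\alpha i-\beta j)^2+(\alpha i'-\beta j)^2$. Thus (3.3) becomes
$$\mathcal E(p)=3^{h-2}\alpha^2(i-i')^2 .$$
If $i\ne i'$, then $p$ is not regular, and claim 2 holds because $|\alpha|\ge\delta_h$. If $i=i'$, then $p$ is regular with last digit $j-i$, its excess is zero, and by (3.1)
$$\bar X(p)=\mathrm{val}(d')+\frac{2\alpha i+\beta j}{3}=\mathrm{val}(d')+(j-i)\delta_h+\theta i .$$
This is claim 1. ■

### 3.2 Encoding a Formula

**Lemma 3.2:** Fix $k\ge1$. Let $\varphi$ be a CNF formula with $\nu$ variables and $q\ge1$ clauses, and let $\ell$ be an integer with $1\le\ell\le\nu/k$. One can construct an acyclic network with $O(q\,2^{\nu-k\ell+2\ell})$ nodes and links, a bound $\mathbb D$, and an integer $U=O(q\,2^{k\ell})$ such that

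1. the means, the variances and $\mathbb D$ are positive integers at most $2U^2$, and $W\le2$;
2. every $s$–$t$ path has either $\chi(p)=1$ or $0<\chi(p)\le1-1/(4U^2)$;
3. an $s$–$t$ path with $\chi(p)=1$ exists if and only if $\varphi$ is satisfiable.

The construction time is the size bound times a polynomial in $\nu$ and $q$. The hidden constants depend only on $k$. □

PROOF. Choose $k$ disjoint blocks of $\ell$ variables, and call the other $\nu-k\ell$ variables *outer*. Let $b=2^\ell$, and identify the assignments to a block with the digits $0,\ldots,b-1$.

For each assignment $a$ to the outer variables and each clause, form a *clause graph* from $k$ versions of $Q_k(0)$. In version $h$, the set $S_h$ consists of those assignments to block $h$ which, together with $a$, make some literal of the clause true. The other digit sets of this version contain all digits. Merge the first-layer nodes of state $0$ of the $k$ versions into one entry node, and their last-layer nodes of state $0$ into one exit node.

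For each $a$, join its $q$ clause graphs in series by identifying each exit with the next entry. Join the resulting chains in parallel between $s$ and $t$. Each version has $O(b^2)$ nodes and links, which gives the size bound.

Every $s$–$t$ path $p$ has $H=q(2\cdot3^k-1)$ links. It consists of $q$ traversals $p_1,\ldots,p_q$, each from state $0$ to state $0$. With $J=q3^k\le H$, equation (3.2) gives
$$N(p)\triangleq JY(p)-X(p)^2=J\sum_{r}\mathcal E(p_r)+3^{2k}\sum_{r<r'}\big(\bar X(p_r)-\bar X(p_{r'})\big)^2. \tag{3.4}$$
By Lemma 3.1, $N(p)$ is a nonnegative integer, and it is zero exactly when all $p_r$ are regular with one common string $d$. In that event, $d$ and the outer assignment of the chain satisfy every clause.

Conversely, let $(a,d)$ satisfy $\varphi$. In each clause graph of the chain of $a$, some version has $d\in S_1\times\cdots\times S_k$. The corresponding regular traversals form a path with $N(p)=0$.

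It remains to turn the labels into means and variances. With $Z=3R\delta_1=O(b^k)$, all labels satisfy $|X(e)|\le Z$ and $|Y(e)|\le3^kZ^2$. Let $M=3^{k+1}Z$ and $U=HM=O(qb^k)$, and set
$$\mu(e)=M-X(e),\qquad\sigma^2(e)=UM+2UX(e)+JY(e),\qquad\mathbb D=2U. \tag{3.5}$$
We have $|X(e)|\le M/9$ and $|JY(e)|\le UM/27$. Hence $\mu(e)\in[\frac89M,\frac{10}9M]$ and $\sigma^2(e)\in[\frac23UM,\frac43UM]$. This proves claim 1.

Summing (3.5) over the $H$ links of $p$ gives
$$x(p)=U+X(p)>0,\qquad\sigma^2(p)=x(p)^2+N(p)\le2U^2 .$$
Therefore $\chi(p)=\sqrt{1-N(p)/\sigma^2(p)}$. This equals $1$ if $N(p)=0$, and is at most $1-1/(4U^2)$ if $N(p)\ge1$. Claims 2 and 3 follow. ■

### 3.3 The Lower Bound

PROOF OF THEOREM 3.1. Suppose that such an algorithm exists. Let $\kappa=c/(c+2)$, so that $c(1-\kappa)=2\kappa$ and $(1+c/2)(1-\kappa)=1$. Fix $k$ so large that
$$1-\kappa+\frac3k<1\qquad\text{and}\qquad(1-\gamma)\Big(1+\frac{3(1+c/2)}{k}\Big)<1. \tag{3.6}$$

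Let $j$ be any constant, and let $\varphi$ be a $j$-CNF formula on $\nu$ variables, with $\nu$ large. After removing repeated clauses, $q=O(\nu^j)$. Apply Lemma 3.2 with $\ell=\lfloor\kappa\nu/k\rfloor$, and discard the nodes not reachable from $s$. If $t$ is among them, $\varphi$ is unsatisfiable. Otherwise we have an MPDCP1 instance with $O(q\,2^{(1-\kappa+2/k)\nu})$ links.

Attach a directed path of new nodes leaving $t$, whose links copy the data of an existing link, so that the number of links becomes exactly
$$m=2^{\lceil(1-\kappa+3/k)\nu\rceil}.$$
This creates no new $s$–$t$ path. Since $U^2=O(q^22^{2\kappa\nu})$ and $m^c\ge2^{(2\kappa+3c/k)\nu}$, we have $20U^2\le m^c$ for large $\nu$. So the instance obeys the restrictions of the theorem, and $\epsilon\le1/(20U^2)$.

The normal density exceeds $1/5$ on $[0,1]$. Hence every $s$–$t$ path with $\chi(p)\ne1$ has
$$\pi(p)<\Phi(1)-\frac1{20U^2}\le\Phi(1)-\epsilon<(1-\epsilon)\Phi(1).$$
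Thus $\varphi$ is satisfiable if and only if the path returned by the algorithm has $x(p)^2=\sigma^2(p)$, which is a test on integers.

The total time is $m\,\nu^{O(1)}+O(m^{(1+c/2)(1-\gamma)})$. By (3.6) this is $O(2^{(1-\gamma')\nu})$ for a constant $\gamma'>0$ that does not depend on $j$. This contradicts SETH. ■

**Corollary 3.1:** Assume SETH. For no constants $a>0$ and $0\le a'<1/2$ can a path satisfying (2.2) be computed for MPDCP1 in $O(L^a\epsilon^{-a'})$ time, where $L$ is the input length. □

PROOF. Choose an integer $c$ with $2a+a'c<1+c/2$. The instances in Theorem 3.1 have $L=O(m\log m)$. On them the running time would be $O(m^{2a+a'c})=O((m/\sqrt\epsilon)^{1-\gamma})$ for some $\gamma>0$. ■

## 4 Case-1: A Near-Linear Scheme for Polynomially Bounded Variance Ratios

Let $p^\mu$ be an $s$–$t$ path of least mean. If $x(p^\mu)=0$, then $\chi^*=0$ and $p^\mu$ is optimal. This is detected in $O(T)$ time, so from now on we assume $\chi^*>0$.

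### 4.1 Scores and Grids

Let $1/\eta$ be the least positive integer with $\eta^2\le\epsilon/4$. Then $1/\eta=O(1/\sqrt\epsilon)$ and
$$1-2\eta^2\ge1-\epsilon/2\ge1/(1+\epsilon). \tag{4.1}$$
For a multiplier $\lambda>0$, define the link weight $w_\lambda$ and the *score* $F_\lambda$ by
$$w_\lambda(e)=\mu(e)+\lambda\sigma^2(e),\qquad F_\lambda(p)=4\lambda\big(\mathbb D-w_\lambda(p)\big).$$
A shortest $s$–$t$ path under $w_\lambda$ maximizes $F_\lambda$. The multiplier we would like to know is
$$\lambda^*=\frac{\chi^*}{2\sigma(p^{opt})}=\frac{x(p^{opt})}{2\sigma^2(p^{opt})}=\frac{(\chi^*)^2}{2x(p^{opt})}. \tag{4.2}$$
Call $\lambda$ *good* if $\lambda^*/(1+\eta)\le\lambda\le\lambda^*$.

**Lemma 4.1:**

1. If an $s$–$t$ path $p$ has $F_\lambda(p)>0$ for some $\lambda>0$, then $\chi(p)\ge\sqrt{F_\lambda(p)}$.
2. If $\lambda$ is good, then $F_\lambda(p^{opt})\ge(1-\eta^2)(\chi^*)^2$. □

PROOF. Expanding the square shows that
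$$F_\lambda(p)=\chi(p)^2-\big(\chi(p)-2\lambda\sigma(p)\big)^2 .$$
A positive score implies $x(p)>0$, so claim 1 follows. For $p=p^{opt}$ the right side is $(\chi^*)^2\big(1-(1-\lambda/\lambda^*)^2\big)$, and $0\le1-\lambda/\lambda^*\le\eta$ when $\lambda$ is good. ■

For $0<a\le a'$, define the grid
$$\Gamma[a,a']=[a,a']\cap\{2^i(1+j\eta)a:\ i,j\in\mathbb Z,\ i\ge0,\ 0\le j<1/\eta\}.$$
Consecutive numbers of this form have ratio at most $1+\eta$. So the grid contains a good multiplier whenever $\lambda^*\in[a,a']$. Any interval whose end points have ratio $\Lambda$ contains $O((1+\log\Lambda)/\eta)$ grid points. The points can be listed in increasing order in $O(1)$ time each.

### 4.2 The Scheme

**Algorithm 1** GridMPDCP1$(G,\mu,\sigma^2,s,t,\mathbb D,\epsilon)$

**Input:** An MPDCP1 instance with $\chi^*>0$, and $0<\epsilon<1$.
**Output:** An $s$–$t$ path.

1. Compute $s$–$t$ paths $p^\mu$ of least mean and $p^\sigma$ of least variance.
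2. Set $a:=x(p^\mu)/(2\sigma^2(p^\mu))$ and $a':=x(p^\mu)/(2\sigma^2(p^\sigma))$.
3. **For** each $\lambda\in\Gamma[a,a']$, compute a shortest $s$–$t$ path $p_\lambda$ under $w_\lambda$.
4. **Return** a path $p_\lambda$ with the largest score $F_\lambda(p_\lambda)$.

**Theorem 4.1:** Algorithm 1 returns an $\epsilon$-approximate path for MPDCP1 in $O(T\log(nW)/\sqrt\epsilon)$ time. □

PROOF. We have $x(p^{opt})\le x(p^\mu)$, $\sigma^2(p^{opt})\ge\sigma^2(p^\sigma)$ and $\chi^*\ge\chi(p^\mu)>0$. By (4.2),
$$a=\frac{\chi(p^\mu)^2}{2x(p^\mu)}\le\lambda^*\le\frac{x(p^\mu)}{2\sigma^2(p^\sigma)}=a' .$$
So the grid contains a good multiplier. By Lemma 4.1, the largest score is at least $(1-\eta^2)(\chi^*)^2$. The same lemma and (4.1) show that the returned path is $\epsilon$-approximate. Since $a'/a\le nW$, the grid has $O(\log(nW)/\sqrt\epsilon)$ points. ■

**Remark 4.1:** On the instances of Theorem 3.1, all numbers in Algorithm 1 are fractions of $O(\log m)$-bit integers. The algorithm therefore takes $\tilde O(m/\sqrt\epsilon)$ time in the model of the lower bound. □

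## 5 Case-1: A Faster Strongly Polynomial Scheme

The factor $\log W$ in Theorem 4.1 is not bounded by any function of the size of the graph. In this section we remove it. We keep the assumption $\chi^*>0$ and the notation of Section 4.1.

### 5.1 A Potential That Gives Each Link a Scale

By (2.3) and the Cauchy–Schwarz inequality, every path satisfies
$$\sigma(p)\le\tau(p)\le2\sqrt n\,\sigma(p). \tag{5.1}$$
Let $\rho>0$ be the maximum of $x(p)/\tau(p)$ over all $s$–$t$ paths. Applying (5.1) to a maximizer and to $p^{opt}$ gives
$$\rho\le\chi^*\le2\sqrt n\,\rho. \tag{5.2}$$
Because $\tau$ is additive, $\rho$ can be found by parametric search [11], [12]. We give the details for completeness.

**Lemma 5.1:** The number $\rho$ can be computed in $O(nT\log n)$ time. □

PROOF. For $r>0$, the $s$–$t$ distance under $\mu+r\tau$ is strictly increasing in $r$, and it equals $\mathbb D$ at $r=\rho$. Hence any given number can be compared with $\rho$ by at most one run of Dijkstra's algorithm. If such a test ever reports equality, we stop.

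We simulate $n-1$ rounds of the Bellman–Ford algorithm from $s$ under the unknown weights $\mu+\rho\tau$. A finite label is stored as the linear function $r\mapsto\mu(p)+r\tau(p)$ of the walk that produced it. In one round, each node must select, from a list of candidate functions, one that is smallest at $\rho$. Let the *surplus* be the number of candidates minus the number of nonempty lists. It is at most $m$ at the start of a round.

Pair up the candidates within each list. The number of pairs is at least half the surplus. A pair of functions with equal slopes is decided directly. For the other pairs, compute the crossing points and compare their median with $\rho$. This decides at least half of them. Discard the loser of every decided pair, breaking ties arbitrarily.

This step takes $O(T)$ time and removes at least a quarter of the surplus, so $O(\log n)$ steps finish a round. After the last round, the label of $t$ satisfies $\mu(p)+\rho\tau(p)=\mathbb D$, and we solve for $\rho$. ■

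Let $\psi(v)$ be the distance from $s$ to $v$ under $\mu+\rho\tau$. Thus $\psi(s)=0$ and $\psi(t)=\mathbb D$. For a link $e=(u,v)$, define
$$\bar c(e)=\mu(e)+\rho\tau(e)+\psi(u)-\psi(v)\ge0, \tag{5.3}$$
$$z(e)=\max\{\bar c(e),\rho\tau(e)\}>0,\qquad\lambda_e=\rho^2/z(e). \tag{5.4}$$

**Lemma 5.2:** Let $e^*$ be a link of $p^{opt}$ with the largest value of $z$. Then
$$\lambda_{e^*}/(2n)\le\lambda^*\le2n\lambda_{e^*}.$$
In particular, $\lambda^*\le2n\lambda_e$ for every link $e$ of $p^{opt}$. □

PROOF. Summing (5.3) along $p^{opt}$ gives $\bar c(p^{opt})=\rho\tau(p^{opt})-x(p^{opt})\le\rho\tau(p^{opt})$. Since $\bar c$ and $\tau$ are nonnegative, it follows that
$$z(e^*)\le\rho\tau(p^{opt})\le n\,z(e^*).$$
By (5.1),
$$\frac{z(e^*)}{2\sqrt n\,\rho}\le\sigma(p^{opt})\le\frac{n\,z(e^*)}{\rho}.$$
Substituting these bounds and (5.2) into $\lambda^*=\chi^*/(2\sigma(p^{opt}))$ proves the first claim. The second holds because $\lambda_e\ge\lambda_{e^*}$ for every link $e$ of $p^{opt}$. ■

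### 5.2 Compact Networks

Let
$$K=16n^2/\eta^2,\qquad I_e=[\lambda_e/K,\ K\lambda_e].$$
A link $e$ is *active at $\lambda$* if $\lambda\in I_e$, and *light at $\lambda$* if $\lambda<\lambda_e/K$. Let $a_\lambda$ be the number of active links. We will see that all paths of light links between two given nodes have almost the same weight, so one of them is enough.

For each ordered pair of distinct nodes $(u,v)$ with $v$ reachable from $u$, fix a $u$–$v$ path $P_{uv}$ that minimizes the largest value of $z$ on its links. For a fixed $u$, a tree of such paths is found by Dijkstra's algorithm with maximum in place of addition. Hence the trees, and a table of all the numbers $\mu(P_{uv})$ and $\sigma^2(P_{uv})$, can be computed in $O(nT)$ time. They do not depend on $\lambda$.

The *compact network* $G_\lambda$ is a multigraph whose nodes are $s$, $t$ and the ends of the links active at $\lambda$. It contains the active links. For each pair $(u,v)$ of its nodes for which $P_{uv}$ exists, it also contains a *shortcut* from $u$ to $v$ with mean $\mu(P_{uv})$ and variance $\sigma^2(P_{uv})$.

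Expanding shortcuts turns any $s$–$t$ path of $G_\lambda$ into an $s$–$t$ walk of $G$ with the same score. Given the table and a list of $a_\lambda\ge1$ active links, we can build $G_\lambda$ and run Dijkstra's algorithm on it in $O(a_\lambda^2)$ time.

**Lemma 5.3:** If $0<\lambda\le\lambda^*$, then $G_\lambda$ contains an $s$–$t$ path whose score is at least $F_\lambda(p^{opt})-\eta^2(\chi^*)^2$. □

PROOF. Let $\zeta=\rho^2/(K\lambda)$. A link is light exactly when $z(e)<\zeta$. For a light link $e=(u,v)$ we have $|\bar c(e)-\rho\tau(e)|\le\zeta$ and
$$\lambda\sigma^2(e)\le\lambda\tau(e)^2\le\lambda\zeta^2/\rho^2=\zeta/K\le\zeta .$$
By (5.3),
$$w_\lambda(e)-\big(\psi(v)-\psi(u)\big)=\bar c(e)-\rho\tau(e)+\lambda\sigma^2(e),$$
and the right side has absolute value at most $2\zeta$. So every $u$–$v$ path $P$ of light links satisfies
$$\big|w_\lambda(P)-\big(\psi(v)-\psi(u)\big)\big|\le2n\zeta. \tag{5.5}$$

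By Lemma 5.2, each link $e$ of $p^{opt}$ has $\lambda\le2n\lambda_e\le K\lambda_e$. It is therefore active or light. Consider a maximal subpath of light links of $p^{opt}$, from $u$ to $v$. Each of $u$ and $v$ is $s$, $t$ or an end of an active link, so $G_\lambda$ has a shortcut from $u$ to $v$. By the choice of $P_{uv}$, all links of $P_{uv}$ are light. By (5.5), replacing the subpath with the shortcut increases the weight by at most $4n\zeta$.

There are fewer than $n$ such subpaths. Replacing all of them gives an $s$–$t$ path of $G_\lambda$, and lowers the score by at most
$$4\lambda\cdot4n^2\zeta=16n^2\rho^2/K=\eta^2\rho^2\le\eta^2(\chi^*)^2,$$
where the last inequality is (5.2). ■

### 5.3 The Scheme

**Algorithm 2** CompactMPDCP1$(G,\mu,\sigma^2,s,t,\mathbb D,\epsilon)$

**Input:** An MPDCP1 instance with $\chi^*>0$, and $0<\epsilon<1$.
**Output:** An $s$–$t$ path $p^{apx}$.

1. Compute $\tau$, $\rho$, $\psi$, $z$ and the intervals $I_e$.
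2. Compute the trees of the paths $P_{uv}$ and the table of their means and variances.
3. Write $\bigcup_eI_e$ as a union of disjoint closed intervals. Let $\Gamma$ be the union of their grids.
4. **For** each $\lambda\in\Gamma$ in increasing order:
   - Update the list of active links.
   - **If** $a_\lambda^2\le T$, let $p_\lambda$ be a shortest $s$–$t$ path under $w_\lambda$ in $G_\lambda$, if one exists.
   - **Otherwise**, let $p_\lambda$ be a shortest $s$–$t$ path under $w_\lambda$ in $G$.
5. Select a path $p_\lambda$ with the largest score $F_\lambda(p_\lambda)$.
6. Expand its shortcuts, remove all cycles, and **return** the resulting path $p^{apx}$.

The algorithm visits the whole network only at multipliers where many links are active. Each link is active at few grid points, so this cannot happen often.

**Theorem 5.1:** For MPDCP1 with arbitrary positive means and variances, Algorithm 2 returns a path with
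$$\chi(p^{apx})\ge\chi^*/\sqrt{1+\epsilon}\qquad\text{and}\qquad\pi(p^{apx})\ge(1-\epsilon)\,\pi(p^{opt}).$$
Besides the $m$ approximate square roots in (2.3), it uses
$$O\!\left(nT\log n+\frac{m\sqrt T\,\log(n/\epsilon)}{\sqrt\epsilon}\right)$$
unit-cost operations, where $T=m+n\log n$. □

PROOF. Lines 1 and 2 take $O(nT\log n)$ time by Lemma 5.1 and Section 5.2. Sorting the $2m$ end points of the intervals takes $O(m\log n)$ time. One scan of the sorted list merges the intervals. A second scan maintains the active links as a doubly linked list, in $O(m+|\Gamma|)$ total time.

Each $I_e$ lies in one merged interval, and its end points have ratio $K^2$. It therefore contains $O(\log K/\eta)$ points of $\Gamma$. Every point of $\Gamma$ has $a_\lambda\ge1$, so
$$|\Gamma|\le\sum_{\lambda\in\Gamma}a_\lambda=\sum_{e\in E}|\Gamma\cap I_e|=O\!\left(\frac{m\log(n/\epsilon)}{\sqrt\epsilon}\right). \tag{5.6}$$
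The shortest path computation at $\lambda$ takes $O(\min\{a_\lambda^2,T\})=O(a_\lambda\sqrt T)$ time. With (5.6), this gives the second term of the bound. The walk in Line 6 has fewer than $n^2$ links, so that line takes $O(n^2)=O(nT)$ time.

We turn to the guarantee. By Lemma 5.2, $\lambda^*\in I_{e^*}$, so $\Gamma$ contains a good multiplier $\lambda$. If the algorithm uses $G$ at this multiplier, then $F_\lambda(p_\lambda)\ge F_\lambda(p^{opt})$. If it uses $G_\lambda$, then Lemma 5.3 applies. In both cases, Lemma 4.1 and (4.1) give
$$F_\lambda(p_\lambda)\ge(1-2\eta^2)(\chi^*)^2\ge(\chi^*)^2/(1+\epsilon).$$

The score selected in Line 5 is at least as large. Expanding shortcuts preserves the score. Removing cycles cannot decrease it, since all link weights are positive. By Lemma 4.1, $p^{apx}$ is $\epsilon$-approximate, and (2.2) gives the bound on its probability. ■

## 6 Conclusions

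For the case where some path meets the delay bound on average, we reduced the strongly polynomial bound for approximating a most probable delay constrained path from $O(m^2n\log n/\epsilon)$ to $\tilde O(mn+m^{3/2}/\sqrt\epsilon)$ operations. Under SETH, no FPTAS for this case has an exponent of $1/\epsilon$ below $1/2$. When the data are polynomially bounded integers and $1/\epsilon$ is a fixed positive rational power of $m$, our bounds match, and the complexity under SETH is $(m/\sqrt\epsilon)^{1\pm o(1)}$. We do not know whether the dependence on $m$ and $n$ in the strongly polynomial bound can be improved further.
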